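# SUPER-HEDGING WITH INDIVISIBLE SHARES: A DISCONTINUOUS BLACK–SCHOLES EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When shares are traded in whole lots, the solvency sets are additive but not convex. We determine the continuous-time limit of the super-hedging price in $n$-period markets whose returns and lot sizes are of order $n^{-1/2}$, possibly with fixed fees of order $n^{-1}$. For continuous, asymptotically linear European payoffs, the value of the minimal portfolios converges to a viscosity solution of a parabolic equation which is discontinuous in the second derivative. This solution is the only one having the asymptotic slope of the payoff. The result holds for one risky asset, and for several under a non-degeneracy condition on the returns. In the binomial model without fees, the equation is that of Black and Scholes with the gamma rounded up to a whole number of lots. We also find the exact lot size from which buy-and-hold is the best hedge of a call in the limit.

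*Mathematics Subject Classification.* 91G20, 49L25, 35B27, 60D05.

*Key words and phrases.* Super-hedging, Integer constraints, Essential minimum, Scaling limit, Viscosity solutions.

## 1. INTRODUCTION

A market with frictions is described by its solvency sets $G_k$. When $G_k+G_k\subset G_k$, the relation $x\gg_k y$ defined by $x-y\in G_k$ is a random preorder, and a portfolio is an adapted process such that $V_{k-1}\gg_k V_k$. If the sets $G_k$ are not convex, consistent price systems no longer determine the super-hedging prices. Kabanov and Lépinette [11], Lépinette and Tran [15] and Lépinette [14] proposed to work instead with the minimal super-hedging portfolios, obtained by a backward recursion of essential minima; see also [16]. This approach applies to a fixed number of dates. It does not say what the recursion produces when the number of dates is large, that is, what replaces the Black–Scholes equation.

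For convex frictions, this question is well understood. Kusuoka [13] solved it for binomial models with small proportional costs. His result was extended to convex costs in [6] and to several assets in [2], by duality. Quadratic liquidity costs are treated by viscosity methods in [9], and frictionless incomplete markets by game-theoretic methods in [12]. The closest non-convex result is due to Bank and Dolinsky [1], who obtain the limit for fixed fees of order $1/n$ and convex payoffs in the binomial model. In all these papers the shares are divisible. Arbitrage and super-hedging with integer positions are studied by Gerhold and Krühner [8], in a fixed discrete-time model. To our knowledge, no continuous-time limit is known under integer constraints.

Here we consider $n$ periods, returns in $n^{-1/2}D$ for a compact set $D\subset\mathbb R^d$, and lots of about $\ell_i n^{-1/2}$ shares of the $i$-th asset. This amounts to hedging a number of options of order $\sqrt n$ with whole shares. Fixed fees of order $1/n$ are allowed. Our main result (Theorem 4.2) is that the value of the minimal portfolios converges, and that the limit is characterised by an equation $\partial_tv+H=0$. We assume that the payoff is continuous and of the form $a\cdot s+o(|s|)$ at infinity. If $d\ge2$, we also assume that $D$ is a neighbourhood of the origin, or that no centred probability on $D$ is carried by a hyperplane. Every complete multinomial model satisfies the latter condition.

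When $\ell\neq0$, the Hamiltonian $H$ is discontinuous. At zero gamma it jumps by the covering radius of the lattice of tradable amounts, so that an arbitrarily small positive gamma has a cost per unit of time which is bounded away from zero. For the binomial model with volatility $\sigma$ and no fee, the equation is explicit (Theorem 5.1):

$$\partial_tv+\frac{\sigma\ell s}{2}\left\lceil\frac{\sigma s\,\partial_{ss}v}{\ell}\right\rceil=0 .$$

Without the ceiling, this is the Black–Scholes equation. The jump creates a sharp threshold (Corollary 6.2). In the same model, with maturity $1$, a seller of $m_n$ calls who trades whole shares needs in the limit the Black–Scholes price per call if and only if $m_n/\sqrt n\to\infty$. The seller needs the full price of the stock if and only if $\limsup m_n/\sqrt n\le\sigma/2$.

We define $H$ through a cell problem, as in homogenisation [7], and pass to the limit by the method of Barles and Souganidis [3]. Two difficulties are specific to indivisibility. First, the cell problem is not ergodic: its long-run cost may depend on the fractional part of the delta. We show that an arbitrarily small additional convexity compensates for this dependence. Secondly, the lattice of tradable amounts moves with the prices, and the usual structure condition for the comparison principle fails. We replace it by a hedging argument.

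In what follows, we first describe the market and its minimal portfolios, and we construct the Hamiltonian. We then prove the main results and conclude with two applications.

## 2. SOLVENCY SETS WITH INDIVISIBLE SHARES

We write $x\circ y$ for the coordinatewise product in $\mathbb R^d$, $|\cdot|$ for the Euclidean and operator norms, and $|s|_1=\sum_i|s_i|$. Symmetric matrices are ordered as quadratic forms.

Let $D\subset\mathbb R^d$ be a compact set whose convex hull contains $0$ in its interior. There are $\rho,r>0$ such that

$$|\xi|\le\rho\ \text{ on } D,\qquad \max_{\xi\in D}z\cdot\xi\ge r|z|,\quad z\in\mathbb R^d. \tag{2.1}$$

For $n>4\rho^2$, put $h=n^{-1/2}$ and $t_k=k/n$. On a stochastic basis $(\Omega,(\mathcal F_k)_{k\le n},\mathbb P)$, let $(\xi_k)$ be an adapted sequence such that the conditional law of $\xi_k$ given $\mathcal F_{k-1}$ has support $D$ a.s. The bond equals $1$ and the risky prices are

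$$S_0=s\in(0,\infty)^d,\qquad S_k=S_{k-1}+hS_{k-1}\circ\xi_k .$$

A trade of $y$ shares incurs the fee $h^2c(y)$, where $c(y)=\sum_ic_i\mathbf 1_{y_i\ne0}$ and $c_i\ge0$. We set $\bar c=\sum_ic_i$.

For $\lambda\in\mathbb R^d_+$, let $\Lambda(\lambda)=\prod_i\Lambda_i$, where $\Lambda_i=\lambda_i\mathbb Z$ if $\lambda_i>0$ and $\Lambda_i=\mathbb R$ if $\lambda_i=0$. Let $[z]_\lambda$ be obtained by rounding each $z_i$ to the nearest point of $\Lambda_i$, upwards in case of a tie. Then

$$|z-[z]_\lambda|\le|\lambda|/2,\qquad c([z]_\lambda-[z']_\lambda)\le c(z-z'). \tag{2.2}$$

The lot sizes $\theta^n\in(0,\infty)^d$ are assumed to satisfy

$$\sqrt n\,\theta^n\longrightarrow\ell\in\mathbb R^d_+ . \tag{2.3}$$

A position $(\alpha,y)$ consists of cash and shares. Its market value at time $k$ is $\alpha+S_k\cdot y$. The solvency sets

$$G_k=\{(\alpha,y)\in\mathbb R\times\Lambda(\theta^n):\ \alpha+S_k\cdot y\ge h^2c(y)\}$$

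are closed and additive, so they define preorders $\gg_k$.

Let $f$ be continuous on $\mathbb R^d_+$. An $\mathcal F_k$-measurable position $V_k$ is *super-hedging* if it extends to a portfolio $(V_j)_{k\le j\le n}$ with $V_n\gg_n(f(S_n),0)$. It is *minimal* if, moreover, every super-hedging position $V$ such that $V_k\gg_kV$ satisfies $V\gg_kV_k$. The price $\pi_n$ is the least $\alpha\in\mathbb R$ such that $(\alpha,0)\gg_0V_0$ for some super-hedging $V_0$.

In this model, the backward recursion of [14, Section 5] can be written in terms of functions. For $s\in(0,\infty)^d$ and $y\in\Lambda(\theta^n)$, set $W_n(s,y)=f(s)+h^2c(y)$ and

$$\begin{aligned}\widehat W_k(s,y)&=\max_{\xi\in D}\{W_{k+1}(s+hs\circ\xi,y)-h\,y\cdot(s\circ\xi)\},\\ W_k(s,y)&=\min_{y'\in\Lambda(\theta^n)}\{\widehat W_k(s,y')+h^2c(y'-y)\}.\end{aligned} \tag{2.4}$$

Finally, let $u^n_k(s)=\min_yW_k(s,y)$.

**Lemma 2.1.** *These functions are well defined and continuous in $s$, and $u^n_k\le W_k(\cdot,y)\le u^n_k+\bar ch^2$. For $k<n$, minimal positions exist, and the market value of each of them lies in $[u^n_k(S_k),u^n_k(S_k)+\bar ch^2]$. Moreover, $\pi_n=W_0(s,0)$.*

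*Proof.* We argue by backward induction. By (2.1),

$$\widehat W_k(s,y)\ge\min_{\xi\in D}u^n_{k+1}(s+hs\circ\xi)+hr|y\circ s| .$$

Hence, locally in $s$, the minimum in (2.4) is taken over a finite set. Continuity follows. The two bounds hold because $u^n_k=\min_y\widehat W_k(\cdot,y)$.

The lattice being countable, minimisers may be chosen measurably. By induction, $(\alpha,y)$ is therefore super-hedging at time $k$ if and only if $y\in\Lambda(\theta^n)$ and $\alpha+S_{k+1}\cdot y\ge W_{k+1}(S_{k+1},y)$ a.s. By continuity and the support condition, this inequality is equivalent to $\alpha+S_k\cdot y\ge\widehat W_k(S_k,y)$. In particular, $\pi_n=W_0(s,0)$.

It follows that there is a super-hedging position $V^*$ whose market value is $u^n_k(S_k)$, the least possible one. This position is minimal. A position whose market value exceeds $u^n_k(S_k)+\bar ch^2$ on a non-null set is strictly lowered by replacing it with $V^*$ on that set, so it is not minimal. $\square$

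It thus suffices to study $u^n$. For a locally bounded function $g$ and $N\ge1$, define

$$T_Ng(s)=\inf_y\sup_{\xi\in D^N}\Big\{g(S_N)-\sum_{j=0}^{N-1}y_j\cdot(S_{j+1}-S_j)+h^2\sum_{j=1}^{N-1}c(y_j-y_{j-1})\Big\},$$

where $S_0=s$ and $y_j$ is a $\Lambda(\theta^n)$-valued function of $(\xi_1,\dots,\xi_j)$. The operator $T_N$ is monotone and commutes with the addition of constants. Iterating (2.4) and using Lemma 2.1, we get

$$T_Nu^n_{k+N}\le u^n_k\le T_Nu^n_{k+N}+\bar ch^2,\qquad k+N\le n. \tag{2.5}$$

## 3. THE EFFECTIVE HAMILTONIAN

Over a few periods, a smooth payoff is almost quadratic and the prices are almost constant. This leads to the following game.

Fix $\lambda\in\mathbb R^d_+$, a symmetric matrix $\Gamma$ and $p\in\mathbb R^d$. Let $q_{\Gamma,p}(x)=\frac12x\cdot\Gamma x+p\cdot x$. The market chooses $\xi_1,\xi_2,\ldots$ in $D$, and we put $x_j=\xi_1+\dots+\xi_j$. A *strategy* is a sequence of $\Lambda(\lambda)$-valued functions $z_j$ of $(\xi_1,\dots,\xi_j)$, $j\ge0$. With the convention $z_{-1}=z_0$, its loss at time $j$ is

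$$L_j=q_{\Gamma,p}(x_j)-\sum_{i<j}z_i\cdot\xi_{i+1}+\sum_{i<j}c(z_i-z_{i-1}).$$

We define

$$P_N(\lambda,\Gamma,p)=\inf_z\sup_{\xi\in D^N}L_N,\qquad P_N^+=\sup_pP_N,\qquad P_N^-=\inf_pP_N .$$

Let $\mathcal M$ be the set of centred probabilities on $D$. By the minimax theorem, the frictionless Hamiltonian is

$$F(\Gamma):=\min_{\zeta\in\mathbb R^d}\max_{\xi\in D}\Big\{\tfrac12\xi\cdot\Gamma\xi-\zeta\cdot\xi\Big\}=\max_{\mu\in\mathcal M}\ \tfrac12\int\xi\cdot\Gamma\xi\,d\mu .$$

Let $\zeta(\Gamma)$ be a minimiser. Observe that

$$L_{j+1}-L_j=\tfrac12\xi_{j+1}\cdot\Gamma\xi_{j+1}-(z_j-p-\Gamma x_j)\cdot\xi_{j+1}+c(z_j-z_{j-1}). \tag{3.1}$$

The market can therefore make each increment at least $F(\Gamma)$. On the other hand,

$$z_j=[p+\Gamma x_j+\zeta(\Gamma)]_\lambda\quad\Longrightarrow\quad L_{j+1}-L_j\le F(\Gamma)+\rho|\lambda|/2+\bar c . \tag{3.2}$$

**Lemma 3.1.** *Let $z_j$ be $\mathbb R^d$-valued functions of $(\xi_1,\dots,\xi_j)$ such that $-\sum_{j<N}z_j\cdot\xi_{j+1}\le M$ on $D^N$. Then $z_0,\dots,z_{N-1}$ are bounded by a constant depending only on $N$, $M$ and $D$.*

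*Proof.* After any history of length $j$, the market may choose the next returns so that $-z_i\cdot\xi_{i+1}\ge r|z_i|$ for all $i\ge j$. Thus $r|z_j|\le M+\rho\sum_{i<j}|z_i|$, and we conclude by induction. $\square$

**Lemma 3.2.**

(i) *$P_N$ is continuous, $\Lambda(\lambda)$-periodic in $p$, non-decreasing in $\Gamma$, and Lipschitz in $\Gamma$ with constant $N^2\rho^2/2$. The functions $P_N^\pm$ are continuous and have the last two properties.*

(ii) *$NF(\Gamma)\le P_N^-\le P_N^+\le N(F(\Gamma)+\rho|\lambda|/2+\bar c)$.*

(iii) *$P^+_{N+N'}\le P^+_N+P^+_{N'}+\bar c$ and $P^-_{N+N'}\ge P^-_N+P^-_{N'}$.*

(iv) *For every $\eta>0$,*

$$P_N^+(\lambda,\Gamma)\le P_N^-\big(\lambda,\Gamma+\eta\operatorname{diag}(\lambda\circ\lambda)\big)+\frac d{8\eta}.$$

*Proof.* (i) Adding the same element of $\Lambda(\lambda)$ to $p$ and to every $z_j$ leaves the loss unchanged. This gives the periodicity. Monotonicity in $\Gamma$ is clear, and Lipschitz continuity in $(\Gamma,p)$ follows from $|x_N|\le N\rho$.

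Let $(\Gamma,p)$ stay in a bounded set. The zero strategy then has bounded loss. By Lemma 3.1, the infimum may be restricted to strategies bounded by a constant which does not depend on $\lambda$. As $\lambda'\to\lambda$, rounding such a strategy from $\Lambda(\lambda)$ to $\Lambda(\lambda')$, or conversely, changes it by $o(1)$. By (2.2), it does not increase the fees. Thus $P_N$ is continuous. So are $P_N^\pm$, since $p$ may be restricted to any ball of radius at least $|\lambda|/2$.

(ii) This follows from (3.1) and (3.2).

(iii) We have $q_{\Gamma,p}(x_N+x)=q_{\Gamma,p}(x_N)+q_{\Gamma,p+\Gamma x_N}(x)$. The last $N'$ periods thus form a game with parameter $p+\Gamma x_N$. The fee paid at time $N$ lies in $[0,\bar c]$.

(iv) Let $p,p'\in\mathbb R^d$. By periodicity in $p$, we may assume that $|p_i-p'_i|\le\lambda_i/2$ for all $i$. Since

$$\tfrac12\lambda_i|x_i|\le\tfrac12\eta\lambda_i^2x_i^2+\frac1{8\eta},$$

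we get $q_{\Gamma,p}\le q_{\Gamma+\eta\operatorname{diag}(\lambda\circ\lambda),\,p'}+d/(8\eta)$ on $\mathbb R^d$. The values of the two games satisfy the same inequality. $\square$

By (ii), (iii) and Fekete's lemma, the following limits exist.

**Definition 3.3.** The upper and lower effective Hamiltonians are

$$H^+=\lim_N\frac{P_N^+}N=\inf_N\frac{P_N^++\bar c}N,\qquad H^-=\lim_N\frac{P_N^-}N=\sup_N\frac{P_N^-}N .$$

The function $H^+$ is upper semi-continuous (u.s.c.) in $(\lambda,\Gamma)$, and $H^-$ is lower semi-continuous (l.s.c.). Both are non-decreasing in $\Gamma$. The error in Lemma 3.2(iv) does not depend on $N$, so that

$$F(\Gamma)\le H^-(\lambda,\Gamma)\le H^+(\lambda,\Gamma)\le H^-(\lambda,\Gamma+\eta I),\qquad\eta>0. \tag{3.3}$$

Thus $H^-$ and $H^+$ are the left and right limits, in the direction $I$, of a single monotone function. They are not equal in general.

**Example 3.4** (The jump at zero gamma). For $\Gamma=0$, (3.1) shows that a constant strategy is optimal and that $P_N(\lambda,0,p)=N\min_{z\in\Lambda(\lambda)}\max_{\xi\in D}(p-z)\cdot\xi$. Whatever the fees,

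$$H^-(\lambda,0)=0,\qquad H^+(\lambda,0)=R(\lambda):=\max_p\min_{z\in\Lambda(\lambda)}\max_{\xi\in D}(p-z)\cdot\xi . \tag{3.4}$$

The number $R(\lambda)$ is the covering radius of $\Lambda(\lambda)$ with respect to the polar set of $D$. By (2.1), $R(\lambda)\ge r|\lambda|/2$. By (3.3), $H^\pm\ge R(\lambda)$ when $\Gamma$ is positive definite, and $H^\pm\le0$ when $\Gamma$ is negative definite.

If $d=1$, $\min D=-\sigma_-$ and $\max D=\sigma_+$, then

$$R(\lambda)=\max_{0\le p\le\lambda}\min\{\sigma_+p,\ \sigma_-(\lambda-p)\}=\frac{\sigma_-\sigma_+}{\sigma_-+\sigma_+}\,\lambda .$$

We now compare the games played on two neighbouring lattices when $\Gamma$ is large. This is the only step which needs a further condition on $D$.

**Definition 3.5.** The set $D$ is *regular* if at least one of the following holds:

(a) $d=1$;

(b) no $\mu\in\mathcal M$ is carried by a hyperplane;

(c) $D$ is a neighbourhood of $0$.

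**Example 3.6.** Condition (b) holds when $D$ is finite and any $d$ of its points are linearly independent. This covers the complete models, where $D$ has $d+1$ points, and almost every finite configuration. Condition (c) holds when the returns have a positive density near $0$. The set $\{-1,1\}^2$ is not regular.

**Lemma 3.7.** *Suppose that $D$ is regular. Let $\lambda,\lambda',\Gamma,\Gamma'$ depend on a parameter $\varepsilon\downarrow0$. Assume that $\lambda$ and $\lambda'$ are bounded, that $\lambda_i=(1+o(\sqrt\varepsilon))\lambda_i'$ for all $i$, and that, for some constant $C$,*

$$|\Gamma'|\le C/\varepsilon,\qquad F(\Gamma')\le C,\qquad\Gamma\le\Gamma',\qquad\varepsilon(\Gamma')^2\le C(I+\Gamma'-\Gamma). \tag{3.5}$$

*Then, for each $N$, $P_N^+(\lambda,\Gamma)\le P_N^+(\lambda',\Gamma')+o(1)$.*

*Proof.* Choose a constant $M\ge N(\rho|\lambda|/2+\bar c)$, and consider the non-empty set

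$$Z=\Big\{\zeta\in\mathbb R^d:\ \max_{\xi\in D}\big(\tfrac12\xi\cdot\Gamma'\xi-\zeta\cdot\xi\big)\le F(\Gamma')+M\Big\}.$$

*Step 1: we may assume that $\operatorname{diam}Z=O(\varepsilon^{-1/2})$.*

Under (b), the compactness of $\mathcal M$ gives $\sigma_0>0$ such that $\int(e\cdot\xi)^2d\mu\ge\sigma_0^2|e|^2$ for all $\mu\in\mathcal M$ and $e\in\mathbb R^d$. Let $\mu$ attain $F(\Gamma')$. For $\zeta\in Z$, the function $F(\Gamma')+M-\frac12\xi\cdot\Gamma'\xi+\zeta\cdot\xi$ is non-negative on $D$ and has $\mu$-integral $M$. Hence $\int|(\zeta-\tilde\zeta)\cdot\xi|\,d\mu\le2M$ for $\zeta,\tilde\zeta\in Z$, and $\operatorname{diam}Z\le2M\rho/\sigma_0^2$.

Under (c), $D$ contains a closed ball of radius $r_0$ about $0$. For $0\ne\zeta\in Z$, the choice $\xi=-r_0(1+|\Gamma'|)^{-1/2}\zeta/|\zeta|$ gives

$$r_0|\zeta|\le(C+M+r_0^2/2)(1+|\Gamma'|)^{1/2}=O(\varepsilon^{-1/2}).$$

Under (a), we may suppose that $0\in D$, since otherwise (b) holds. As $F(\Gamma')\ge\frac12\sigma_-\sigma_+\Gamma'$, the number $\Gamma'$ is bounded above. Passing to subsequences, either $\Gamma'$ is bounded or $\Gamma'\to-\infty$. In the first case, $Z$ is bounded by (2.1). In the second case, $\Gamma\to-\infty$ too, and the zero strategy with $|p|\le\lambda/2$ gives $P_N^+(\lambda,\Gamma)\le\lambda^2/(8|\Gamma|)\to0$. Since $P_N^+(\lambda',\Gamma')\ge NF(\Gamma')\ge0$, the lemma holds in that case.

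*Step 2: transfer of a strategy.* Fix $\zeta^*\in Z$ and $p\in\mathbb R^d$. To estimate $P_N(\lambda,\Gamma,p)$, we may assume by periodicity that $|p+\zeta^*|\le|\lambda|/2$. Let $z'$ be a strategy for the game $(\lambda',\Gamma',p)$ whose loss satisfies

$$L'_N\le v':=P_N^+(\lambda',\Gamma')+\varepsilon$$

on every path. Let $\tau$ be the first $j<N$ at which one of the events

$$A_j=\{z'_j-p-\Gamma'x_j\notin Z\},\qquad B_j=\{x_j\cdot(\Gamma'-\Gamma)x_j>2M\}$$

occurs, with $\tau=N$ if there is none. In the game $(\lambda,\Gamma,p)$, play $z_j=[z'_j]_\lambda$ for $j<\tau$, and play (3.2) for $j\ge\tau$.

For $j<\tau$, the last inequality in (3.5) gives $|\Gamma'x_j|=O(\varepsilon^{-1/2})$. Therefore

$$|z'_j|\le\operatorname{diam}Z+|p+\zeta^*|+|\Gamma'x_j|=O(\varepsilon^{-1/2}).$$

The assumption on the lattices gives $|z_j-z'_j|\le o(\sqrt\varepsilon)|z'_j|=o(1)$, uniformly in $p$ and in the path. By (2.2),

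$$L_\tau\le L'_\tau-\tfrac12x_\tau\cdot(\Gamma'-\Gamma)x_\tau+o(1). \tag{3.6}$$

If $\tau=N$, this yields $L_N\le v'+o(1)$.

Suppose that $\tau<N$. From time $\tau$ on, the market could make every increment of $L'$ at least $F(\Gamma')$. On $A_\tau$, it could make the first one at least $F(\Gamma')+M$. Since $L'_N\le v'$ on every continuation,

$$L'_\tau+(N-\tau)F(\Gamma')+M\mathbf 1_{A_\tau}\le v'. \tag{3.7}$$

By (3.2) and $F(\Gamma)\le F(\Gamma')$, we also have $L_N\le L_\tau+(N-\tau)F(\Gamma')+M$. Together with (3.6) and (3.7), this gives

$$L_N\le v'+M-M\mathbf 1_{A_\tau}-M\mathbf 1_{B_\tau}+o(1)\le v'+o(1).$$

It remains to take the supremum over the paths and over $p$. $\square$

## 4. MAIN RESULTS

Let $Q=[0,1]\times\mathbb R^d_+$. For a $C^2$ function $\varphi$, let $\Gamma\varphi$ be the matrix with entries $s_is_j\,\partial_{s_is_j}\varphi$. We consider the equation

$$\partial_tv+H(\ell\circ s,\Gamma v)=0 \tag{4.1}$$

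in the following viscosity sense.

**Definition 4.1.** An u.s.c. function $u:Q\to\mathbb R$ is a *subsolution* if, for every $\varphi\in C^2(\mathbb R^{1+d})$,

$$\partial_t\varphi+H^+(\ell\circ s,\Gamma\varphi)\ge0$$

at each point with $t<1$ where $u-\varphi$ has a local maximum relative to $Q$. A l.s.c. function $w:Q\to\mathbb R$ is a *supersolution* if $\partial_t\varphi+H^-(\ell\circ s,\Gamma\varphi)\le0$ at each such local minimum of $w-\varphi$. A *solution* is a continuous function which is both.

**Theorem 4.2.** *Suppose that $D$ is regular and that (2.3) holds. Let $f$ be continuous on $\mathbb R^d_+$, with $f(s)=a\cdot s+o(|s|)$ as $|s|\to\infty$ for some $a\in\mathbb R^d$. Then (4.1) has a unique solution $v$ such that $v(1,\cdot)=f$ and $v(t,s)=a\cdot s+o(|s|)$ uniformly in $t$. Moreover,*

$$\max_{k\le n}|u^n_k(s)-v(t_k,s)|\longrightarrow0$$

*uniformly on bounded subsets of $(0,\infty)^d$. In particular, $\pi_n\to v(0,s)$.*

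By Lemma 2.1, $v(t_k,S_k)$ is then the asymptotic market value of every minimal position. The theorem applies to all bounded continuous payoffs, to calls and puts, and to basket calls with positive weights. Its proof relies on a comparison principle.

**Theorem 4.3.** *Suppose that $D$ is regular. Let $u$ be a subsolution and $w$ a supersolution such that $u(1,\cdot)\le w(1,\cdot)$. Assume that, for some $a\in\mathbb R^d$ and every $\eta>0$, there is a constant $C_\eta$ such that*

$$u\le a\cdot s+C_\eta+\eta|s|_1,\qquad w\ge a\cdot s-C_\eta-\eta|s|_1\qquad\text{on }Q. \tag{4.2}$$

*Then $u\le w$ on $Q$.*

*Proof.* *Step 1: restriction to a face.* For $J\subset\{1,\dots,d\}$, let $Q_J=\{(t,s)\in Q:s_i=0\text{ for }i\notin J\}$. We claim that the inequalities of Definition 4.1 also hold at local extrema relative to $Q_J$.

Let $u-\varphi$ have such a maximum at $(t_0,s_0)$, with $t_0<1$. After adding a quartic term to $\varphi$, we may assume that it is strict. Maximise $u-\varphi-m\sum_{i\notin J}s_i$ over a small compact neighbourhood of $(t_0,s_0)$ in $Q$. The maximisers converge to $(t_0,s_0)$ as $m\to\infty$. The linear term affects neither $\partial_t\varphi$ nor $\Gamma\varphi$, and $H^+$ is u.s.c. The claim follows for $u$, and the argument for $w$ is symmetric.

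*Step 2: a convex perturbation.* Suppose that $u>w$ at some point. Let

$$b(s)=\sum_i(e^{-s_i}-1-s_i),$$

so that $b\le-|s|_1$ and $\Gamma b=\operatorname{diag}(s_i^2e^{-s_i})$. Fix $\eta>0$ so small that $U=u+\eta b-\eta(1-t)$ still exceeds $w$ somewhere. For $\beta>0$, (4.2) implies that

$$U(t,s)-w(t',s)-\frac{(t-t')^2}{2\beta}$$

attains its maximum at some point $(\hat t,\hat t',\hat s)$. This maximum is at least $\sup_Q(U-w)>0$. As $\beta\to0$, the maximisers stay in a compact set and $\hat t-\hat t'\to0$. Since $U(1,\cdot)\le w(1,\cdot)$, semi-continuity allows us to fix $\beta$ such that $\hat t,\hat t'<1$.

Let $J=\{i:\hat s_i>0\}$ and $B=\Gamma b(\hat s)$. If $J=\emptyset$, Step 1 and $H^\pm(0,0)=0$ give $\eta\le(\hat t-\hat t')/\beta\le0$, which is absurd. Hence $J\ne\emptyset$.

*Step 3: doubling the space variables.* We work on $Q_J$ near $\hat s$, in the coordinates $x=(\log s_i)_{i\in J}$. In these coordinates, $\Gamma\varphi=D_x^2\varphi-\operatorname{diag}(D_x\varphi)$, where matrices indexed by $J$ are completed with zeros. For $\varepsilon<\beta$, maximise

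$$U(t,x)-w(t',x')-\frac{(t-t')^2}{2\beta}-\frac{|x-x'|^2}{2\varepsilon}-|x-\hat x|^4-(t-\hat t)^2-(t'-\hat t')^2$$

over a compact neighbourhood of $(\hat t,\hat x,\hat t',\hat x)$. By [5, Proposition 3.7], as $\varepsilon\to0$ the maximisers $(t,x,t',x')$ converge to that point and $|x-x'|^2/\varepsilon\to0$. Put $\nu=(x-x')/\varepsilon$, so that $\varepsilon|\nu|^2\to0$.

We absorb the last three terms into $U$ and $w$, apply the theorem on sums [5, Theorem 3.2], and keep the spatial blocks. We obtain matrices $X$ and $Y$, from the closed second-order superjet and subjet respectively, such that

$$-\frac3\varepsilon I\le\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le\frac3\varepsilon\begin{pmatrix}I&-I\\-I&I\end{pmatrix}. \tag{4.3}$$

Let $s,s'$ be the prices corresponding to $x,x'$. Define

$$\lambda=\ell\circ s,\quad\lambda'=\ell\circ s',\quad\Gamma=X-\operatorname{diag}\nu-\eta B,\quad\Gamma'=Y-\operatorname{diag}\nu-\eta B .$$

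The viscosity inequalities extend to closed jets because $H^+$ is u.s.c. and $H^-$ is l.s.c. They read

$$\frac{t-t'}\beta+H^+(\lambda,\Gamma+o(1))\ge\eta+o(1),\qquad\frac{t-t'}\beta+H^-(\lambda',\Gamma'+\eta B)\le o(1). \tag{4.4}$$

*Step 4: change of lattice.* We check the assumptions of Lemma 3.7. The condition on $\lambda,\lambda'$ follows from $|x-x'|=o(\sqrt\varepsilon)$. By (4.3), $|Y|\le3/\varepsilon$ and $X\le Y$, whence $|\Gamma'|=O(1/\varepsilon)$ and $\Gamma\le\Gamma'$. By (3.3) and (4.4), $F(\Gamma')$ is bounded above.

For the last condition, we use a matrix estimate of the kind introduced in [10]. Testing (4.3) on a vector $(e,e+e')$ and using $Y\le\frac3\varepsilon I$, we find

$$e\cdot(Y-X)e\ge-2e'\cdot Ye-\frac6\varepsilon|e'|^2 .$$

The choice $e'=-\varepsilon Ye/6$ gives $\varepsilon Y^2\le6(Y-X)=6(\Gamma'-\Gamma)$. Since $\varepsilon|\Gamma'-Y|^2\to0$, the last inequality of (3.5) follows.

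The coordinates of $\lambda'$ vanish outside $J$. We may thus fix $\eta'>0$ such that $\eta'\operatorname{diag}(\lambda'\circ\lambda')\le\eta B$ for all small $\varepsilon$. Let $N$ be fixed. Using Definition 3.3 with Lemma 3.2(i), then Lemma 3.7, and then Lemma 3.2(iv), we get

$$\begin{aligned}NH^+(\lambda,\Gamma+o(1))&\le P_N^+(\lambda,\Gamma)+\bar c+o(1)\\&\le P_N^+(\lambda',\Gamma')+\bar c+o(1)\\&\le NH^-(\lambda',\Gamma'+\eta B)+\frac d{8\eta'}+\bar c+o(1).\end{aligned}$$

Combining this with (4.4) and letting $\varepsilon\to0$, we obtain $N\eta\le d/(8\eta')+\bar c$. This is false for large $N$. $\square$

*Proof of Theorem 4.2.* Uniqueness follows from Theorem 4.3. For $(t,s)\in Q$, let $\overline u(t,s)$ and $\underline u(t,s)$ be the upper and lower limits of $u^n_k(s')$ as $n\to\infty$, $t_k\to t$ and $s'\to s$ with $s'\in(0,\infty)^d$.

*Step 1: growth.* Let $\eta>0$ and $\mathbf 1=(1,\dots,1)$. We have $|f-a\cdot s|\le C_\eta+\eta|s|_1$ for some $C_\eta$. Holding until maturity the position $a+\eta\mathbf 1$, rounded up to whole lots, gives

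$$u^n_k(s)\le C_\eta+(a+\eta\mathbf 1+\theta^n)\cdot s+\bar ch^2 .$$

By (2.1), $T_1l\ge l$ for every affine function $l$. Hence $u^n_k(s)\ge(a-\eta\mathbf 1)\cdot s-C_\eta$. Thus $\overline u$ and $\underline u$ are finite and satisfy (4.2).

*Step 2: terminal condition.* Given $\eta>0$, choose $g\in C_c^\infty(\mathbb R^d)$ such that $|f-a\cdot s-g|\le\eta(1+|s|_1)$ on $\mathbb R^d_+$. For any affine function $l$, Taylor's formula gives

$$T_1(g+l)(s)=(g+l)(s)+h\min_{y\in\Lambda(\theta^n)}\max_{\xi\in D}\big(\nabla(g+l)(s)-y\big)\cdot(s\circ\xi)+O(h^2),$$

uniformly in $s$ and $l$. The middle term lies between $0$ and $h\rho|\theta^n\circ s|/2=O(h^2|s|_1)$. Since $1+|s|_1$ is affine on $\mathbb R^d_+$, backward induction in (2.5) with $N=1$ yields

$$|u^n_k-a\cdot s-g|\le\big(\eta+C(1-t_k)\big)(1+|s|_1),$$

where $C$ does not depend on $n$ or $k$. As $\eta$ is arbitrary, $\overline u(1,\cdot)=\underline u(1,\cdot)=f$.

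*Step 3: consistency.* Fix $N$ and $\varphi\in C^2(\mathbb R^{1+d})$. Let $(t_k,s)$ depend on $n$ and converge to $(t^0,s^0)\in Q$, with $s\in(0,\infty)^d$ and $t^0<1$. Put $\Gamma=\Gamma\varphi(t^0,s^0)$ and

$$y^0=[\nabla\varphi(t_k,s)]_{\theta^n},\qquad\lambda^n=\frac{\theta^n\circ s}h,\qquad p^n=\frac{s\circ(\nabla\varphi(t_k,s)-y^0)}h .$$

Then $\lambda^n\to\ell\circ s^0$ and $|p^n|\le|\lambda^n|/2$. Since $S_N-s=s\circ(hx_N+O(h^2))$, we have, uniformly on $D^N$,

$$\varphi(t_{k+N},S_N)-\varphi(t_k,s)-y^0\cdot(S_N-s)=h^2\big(N\partial_t\varphi(t^0,s^0)+q_{\Gamma,p^n}(x_N)+o(1)\big).$$

The change of variables $z_j=s\circ(y_j-y^0)/h$ maps $\Lambda(\theta^n)$ onto $\Lambda(\lambda^n)$ and preserves the fees. Moreover,

$$(y_j-y^0)\cdot(S_{j+1}-S_j)=h^2(e_j\circ z_j)\cdot\xi_{j+1},$$

where $e_j=\mathbf 1+O(h)$ is defined by $S_j=e_j\circ s$. By Lemma 3.1, applied to $e_j\circ z_j$ and to $z_j$, only uniformly bounded strategies matter, with or without the factors $e_j$. These factors may therefore be dropped at the cost of $o(1)$. We obtain

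$$\frac{T_N\varphi(t_{k+N},\cdot)(s)-\varphi(t_k,s)}{h^2}=N\partial_t\varphi(t^0,s^0)+P_N(\lambda^n,\Gamma,p^n)+o(1). \tag{4.5}$$

*Step 4: conclusion.* Let $\overline u-\varphi$ have a local maximum at $(t^0,s^0)$, with $t^0<1$. We may assume that it is strict on a compact neighbourhood of this point. Let $M_n$ be the supremum of $u^n_k(s)-\varphi(t_k,s)$ over that neighbourhood. Along a subsequence, there are points $(t_k,s)\to(t^0,s^0)$ at which this difference exceeds $M_n-h^2$.

For fixed $N$ and large $n$, all the points reached from $(t_k,s)$ in $N$ periods belong to the neighbourhood. By (2.5),

$$\varphi(t_k,s)-h^2\le T_N\varphi(t_{k+N},\cdot)(s)+\bar ch^2 .$$

By (4.5) and the continuity of $P_N^+$,

$$N\partial_t\varphi(t^0,s^0)+P_N^+(\ell\circ s^0,\Gamma)\ge-1-\bar c .$$

Dividing by $N$ and letting $N\to\infty$, we see that $\overline u$ is a subsolution. The same argument, with the first inequality of (2.5) and with $P_N^-$, shows that $\underline u$ is a supersolution.

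By Theorem 4.3, $\overline u\le\underline u$. The reverse inequality is trivial. Hence $v:=\overline u=\underline u$ is a solution with the required properties, and the convergence is uniform on bounded sets. $\square$

**Remark 4.4.** The condition at infinity cannot be weakened to linear growth in the uniqueness statement. Indeed, let $d=1$ and $\ell>0$. By (3.4), the function $\kappa(1-t)s$ solves (4.1) with $f=0$ for every $\kappa\in[0,R(\ell)]$. We make no claim for non-regular sets $D$, nor for payoffs which are not asymptotically linear, such as exchange options.

## 5. APPLICATION TO THE BINOMIAL MODEL

In the model of Cox, Ross and Rubinstein [4], the effective Hamiltonian can be computed.

**Theorem 5.1.** *Let $d=1$, $D=\{-\sigma,\sigma\}$ and $\bar c=0$. For $\lambda>0$,*

$$H^-(\lambda,\Gamma)=\frac{\sigma\lambda}2\left\lceil\frac{\sigma\Gamma}\lambda\right\rceil,\qquad H^+(\lambda,\Gamma)=\frac{\sigma\lambda}2\left(\left\lfloor\frac{\sigma\Gamma}\lambda\right\rfloor+1\right),$$

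*while $H^\pm(0,\Gamma)=\sigma^2\Gamma/2$. Thus, if $\ell>0$ and $f$ is as in Theorem 4.2, the limit price solves, in the sense of Definition 4.1,*

$$\partial_tv+\frac{\sigma\ell s}2\left\lceil\frac{\sigma s\,\partial_{ss}v}\ell\right\rceil=0,\qquad v(1,\cdot)=f .$$

*Proof.* The case $\lambda=0$ follows from Lemma 3.2(ii). Let $\lambda>0$ and put $\Gamma_m=m\lambda/\sigma$ for $m\in\mathbb Z$. Since $x_j\in\sigma\mathbb Z$, we have $\Gamma_mx_j\in\lambda\mathbb Z$. Therefore, in (3.1), the quantity $z_j-p-\Gamma_mx_j$ ranges over $\lambda\mathbb Z-p$, whatever the past. It follows that

$$P_N(\lambda,\Gamma_m,p)=N\Big(\frac{m\sigma\lambda}2+\sigma\operatorname{dist}(p,\lambda\mathbb Z)\Big).$$

Hence $H^-(\lambda,\Gamma_m)=m\sigma\lambda/2$ and $H^+(\lambda,\Gamma_m)=(m+1)\sigma\lambda/2$. If $\Gamma_m<\Gamma<\Gamma_{m+1}$, then (3.3) gives

$$H^+(\lambda,\Gamma_m)\le H^-(\lambda,\Gamma)\le H^+(\lambda,\Gamma)\le H^-(\lambda,\Gamma_{m+1}),$$

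and the two extreme terms are equal. The equation follows with $\lambda=\ell s$ and $\Gamma=s^2\partial_{ss}v$. $\square$

The number $\sigma s\,\partial_{ss}v/\ell$ is the variation of the delta after an upward move, measured in lots. The seller is charged as if this number were rounded up to an integer.

## 6. CONVEX CLAIMS AND THE BUY-AND-HOLD THRESHOLD

In this section, we develop Example 3.4. Let $\psi$ be convex and Lipschitz on $\mathbb R_+$. Let $\psi'$ be its right derivative, and put $a_0=\psi'(0)$ and $a_\infty=\lim_{x\to\infty}\psi'(x)$. For $\omega\in(0,\infty)^d$, the payoff $f(s)=\psi(\omega\cdot s)$ satisfies the assumptions of Theorem 4.2. Its buy-and-hold price is $\psi(0)+a_\infty\,\omega\cdot s$. We set

$$\kappa=\inf_{s\in\mathbb R^d_+\setminus\{0\}}\frac{R(\ell\circ s)}{\omega\cdot s}.$$

This number is positive when all the $\ell_i$ are. For $d=1$ and $\omega=1$, it equals $\ell\sigma_-\sigma_+/(\sigma_-+\sigma_+)$.

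**Theorem 6.1.** *Suppose that $D$ is regular and that (2.3) holds. Let $v$ be the limit price of $f(s)=\psi(\omega\cdot s)$.*

(i) *On $Q$,*

$$\psi(0)+\int_0^{\omega\cdot s}\min\{a_\infty,\ \psi'(x)+\kappa(1-t)\}\,dx\ \le\ v(t,s)\ \le\ \psi(0)+a_\infty\,\omega\cdot s .$$

*In particular, $v(t,\cdot)$ is the buy-and-hold price whenever $\kappa(1-t)\ge a_\infty-a_0$.*

(ii) *Suppose that $d=1$, $\omega=1$ and $\bar c=0$. If $\kappa(1-t)<a_\infty-a_0$, then $v(t,s)<\psi(0)+a_\infty s$ for every $s>0$.*

*Proof.* (i) The right-hand side is affine and dominates $f$. It is a supersolution because $H^-(\lambda,\Gamma)\le0$ for $\Gamma\le0$.

Let $u$ be the left-hand side. It is convex in $s$, and $u(t+\delta,s)\ge u(t,s)-\delta\kappa\,\omega\cdot s$ for $\delta\geq0$. At a local maximum of $u-\varphi$ with $t<1$, we thus have $\Gamma\varphi\ge0$ and $\partial_t\varphi\ge-\kappa\,\omega\cdot s$. The first inequality also holds on the boundary, since $\Gamma\varphi$ involves only the coordinates with $s_i>0$. By (3.4),

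$$\partial_t\varphi+H^+(\ell\circ s,\Gamma\varphi)\ge-\kappa\,\omega\cdot s+R(\ell\circ s)\ge0 .$$

So $u$ is a subsolution. Moreover, $u(1,\cdot)=f$ and $f\le u\le\psi(0)+a_\infty\,\omega\cdot s$. Both bounds follow from Theorem 4.3.

(ii) Let $t^*$ be such that $\kappa(1-t^*)<a_\infty-a_0$. Choose $\eta>0$ such that, with $\kappa'=\kappa+\eta$,

$$a_0+\eta+\kappa'(1-t^*)<a_\infty .$$

Without fees, $H^+$ is positively homogeneous in $(\lambda,\Gamma)$. It is u.s.c., and $H^+(\ell,0)=\kappa$. Hence there is $\gamma>0$ such that

$$H^+(\ell s,\Gamma)\le\kappa's\qquad\text{whenever } s>0\text{ and }\Gamma\le\gamma s. \tag{6.1}$$

Pick $x_0>0$ such that $\psi'\le a_0+\eta$ on $[0,x_0]$. Let $g(x)=a_0+\eta+\gamma\log(1+x/x_1)$, where $x_1>0$ is so small that $g(x_0)\ge a_\infty$. Then $\min\{a_\infty,g\}\ge\psi'$ and $xg'(x)\le\gamma$. Define

$$w(t,s)=\psi(0)+\int_0^s\min\{a_\infty,\ g(x)+\kappa'(1-t)\}\,dx .$$

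We check that $w$ is a supersolution. Let $w-\varphi$ have a local minimum at $(t,s)$, with $t<1$.

If $s>0$ and $g(s)+\kappa'(1-t)<a_\infty$, then $w$ is smooth near this point. We get $\partial_t\varphi\le-\kappa's$ and $\Gamma\varphi\le s^2g'(s)\le\gamma s$, and (6.1) applies.

Otherwise, either $s=0$, or $w(t,\cdot)$ is differentiable at $s$ and affine on $[s,\infty)$. In both cases $\Gamma\varphi\le0$, so that $H^-(\ell s,\Gamma\varphi)\le0$. Also $\partial_t\varphi\le0$, because $w$ is non-increasing in $t$.

Finally, $w(1,\cdot)\ge f$ and $w-a_\infty s$ is bounded. Theorem 4.3 gives $v\le w$. At $t=t^*$, the integrand is smaller than $a_\infty$ near $0$, which proves the claim. $\square$

**Corollary 6.2.** *Consider the binomial model of Theorem 5.1, without fees, where only whole shares are traded. Let $m_n\ge1$ be integers, and let $m_np_n$ be the super-hedging price of $m_n$ calls with strike $K>0$. Let $C(t,s)$ be the Black–Scholes price of one call with volatility $\sigma$, maturity $1$ and zero interest rate. Then*

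$$p_n\to C(0,s)\iff\frac{m_n}{\sqrt n}\to\infty,\qquad\qquad p_n\to s\iff\limsup_n\frac{m_n}{\sqrt n}\le\frac\sigma2 .$$

*If $m_n/\sqrt n$ has a limit in $(\sigma/2,\infty)$, then $p_n$ has a limit in $(C(0,s),s)$.*

*Proof.* By scaling, $p_n$ is the price of one call for the lot size $\theta^n=1/m_n$. Holding one share per call shows that $p_n\le s$. It suffices to identify the limit along any subsequence for which $\sqrt n/m_n\to\ell\in[0,\infty]$. Here $\kappa=\sigma\ell/2$ and $a_\infty-a_0=1$.

If $\ell=0$, then $v=C$ by Theorems 4.2 and 5.1.

If $2/\sigma\le\ell<\infty$, then $v(0,s)=s$ by Theorem 6.1(i).

If $\ell=\infty$, choose positive integers $j_n$ such that $\sqrt n/(j_nm_n)\to2/\sigma$. Dividing the lot size by $j_n$ enlarges the lattice, so it does not increase the price. By the previous case, $p_n\to s$.

Let $0<\ell<2/\sigma$. Theorem 6.1(ii) gives $v(0,s)<s$. Since $H^+\ge F$, the function $C$ is a subsolution, so that $v\ge C$. For $x\le K$, Theorem 6.1(i) gives $v(\frac12,x)\ge\kappa x/2$, whereas $C(\frac12,x)=o(x)$ as $x\to0$. Thus $v(\frac12,x)>C(\frac12,x)$ for all small $x>0$.

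Let $\mathbb Q$ make the $\xi_k$ independent and symmetric. By (2.4), $u^n_0(s)\ge\mathbb E_{\mathbb Q}\,u^n_k(S_k)$ for $k=\lfloor n/2\rfloor$. Under $\mathbb Q$, $S_k$ converges in law to the Black–Scholes stock price $\bar S$ at time $1/2$, whose law has support $\mathbb R_+$. As $u^n_k\ge0$, Theorem 4.2 and Fatou's lemma give

$$v(0,s)\ge\mathbb E\,v(\tfrac12,\bar S)>\mathbb E\,C(\tfrac12,\bar S)=C(0,s).\qquad\square$$

**Remark 6.3.** The non-convexity survives in the limit. Let $d=1$, $\bar c=0$ and $\ell>0$. By Theorem 6.1, the limit price at time $0$ of $\gamma$ calls equals $\gamma s$ for $0\le\gamma\le\kappa$, and is smaller than $\gamma s$ for $\gamma>\kappa$. It is therefore not convex in $\gamma$. In contrast with [2, 6, 13], the limit price cannot be written as a supremum of penalised expectations of the payoff.
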